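\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{An elementary convergence proof for the Newton-Shamanskii method in quasi-birth-death problems with nonzero drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
P.-C. Guo proved that the Newton-Shamanskii iterates for the quadratic matrix equation of a positive recurrent quasi-birth-death process increase to the minimal nonnegative solution $S$ when suitably started. His proof rests on a quoted theorem which identifies the negative of the derivative at $S$ as a nonsingular M-matrix. We give a short proof that quotes neither this theorem nor any fact about M-matrices. One vector inequality, read off from the drift, shows that every step is defined. One identity turns the inner loop into an order-preserving fixed point iteration. We assume that the phase matrix is irreducible, that the drift is nonzero, and that the initial matrix lies between $0$ and $S$ and has a nonnegative residual.

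\vspace{2mm}\noindent\textbf{Keywords}: quadratic matrix equation, quasi-birth-death process, Newton-Shamanskii method, monotone convergence, drift.
\end{abstract}

\section{Introduction}

Inequalities between real matrices or vectors are understood entry by entry, and a strict inequality is strict in every entry. We write $|Z|$ for the matrix of absolute values of the entries of $Z$, $I$ for the identity matrix, and $e$ for $(1,\dots,1)^T$. A power of a map means repeated composition.

Our subject is the quadratic matrix equation (QME)
\begin{equation}\label{qme}
\cQ(X)=AX^2+BX+C=0
\end{equation}
in $\mathbb{R}^{n\times n}$, under the standing assumptions
\begin{equation}\label{standing}
A,\ B+I,\ C\ge 0,\qquad P=A+B+I+C\ \text{ is irreducible},\qquad Pe=e.
\end{equation}
These data describe a quasi-birth-death process (QBD) with phase matrix $P$, and the matrix to be computed is the minimal nonnegative solution $S$ of \eqref{qme}; see \cite{blm}. Let $p$ satisfy $p^TP=p^T$ and $p^Te=1$. The rate of the process is
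\begin{equation}\label{rate}
\rho=p^T(B+I+2A)e,
\end{equation}
and $\rho-1$ is its drift. The cases $\rho<1$, $\rho=1$ and $\rho>1$ are called positive recurrent, null recurrent and transient.

Newton's method for equations of this kind was analyzed by Latouche \cite{latouche}. More general monotone convergence theories for it are given in \cite[Chapter 13]{or} and in \cite{ekl,poloni}. The Newton-Shamanskii method uses each derivative for several steps. Its monotone convergence was proved for M-matrix Riccati equations by C.-H. Guo \cite{chguo}, and for \eqref{qme} with $\rho<1$ by P.-C. Guo \cite[Theorem 3.2]{guo14}.\footnote{Numbered statements refer to the arXiv versions. The normalization printed in \cite{guo14} as $(A+B+C)e=e$ is a misprint for $Pe=e$: that paper takes $P$ to be stochastic when it defines $\rho$.} The latter author extended the result to M/G/1-type equations with $\rho\ne1$ in \cite[Theorem 5.2]{guo15}.

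The proofs in \cite{guo14,guo15} have the same plan. They quote the theorem that the Kronecker matrix of $-\cQ'_S$ is a nonsingular M-matrix, which is where the hypothesis on $\rho$ enters, together with two general lemmas on M-matrices. They then show that a Newton step preserves three conditions, and they treat a step with an old derivative by comparing it with a Newton step. A passage to the limit in the iteration identifies the limit.

In this paper we prove the theorem of \cite{guo14}, for all $\rho\neq1$, directly from \eqref{standing} and \eqref{rate}. There are two simplifications. First, the three quoted results are replaced by the inequality $(t^2A+tB+C)y<0$ for a suitable number $t>0$ and vector $y>0$. It yields both the existence of $S$ and a norm in which the derivatives can be inverted by a geometric series. Second, the whole inner loop is the iteration of one order-preserving map with a known fixed point. So no comparison with Newton steps is needed, and no M-matrix condition has to be assumed or carried through the induction.

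The ingredients have antecedents. The inequality for $t$ and $y$ is an elementary form of the classical fact that the Perron root of $t^2A+t(B+I)+C$ has derivative $\rho$ at $t=1$ \cite{neuts}. The factorization of $t^2A+tB+C$ used below and the construction of $S$ by fixed point iteration are standard \cite{blm}, and we bound that iteration in the manner of Poloni \cite[Theorem 4]{poloni}. Our norm estimate is a weighted version of one by Bini, Meini and Meng \cite[Lemma 4.1 and Theorem 4.2]{bmm}, who assume $Ce>Ae$, a stronger condition than $\rho<1$. Geometric series and comparison with the fixed point iteration are used for Newton's method by Esparza, Kiefer and Luttenberger \cite{ekl}. The equation solved by the inner loop is the defect equation of Bini and Meini \cite[Section 3.2]{bm}. Our contribution is the short, self-contained proof assembled from these ideas; the convergence statement itself is known.

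Section 2 states the algorithm, and Section 3 contains the proof. Two examples in Section 4 illustrate the role of the drift, and Section 5 concludes.

\section{Newton-Shamanskii Method}

Multiplying out $(N+D)^2$ gives the identity
\begin{equation}\label{expand}
\cQ(N+D)=\cQ(N)+\cQ'_N(D)+AD^2,
\end{equation}
in which
\begin{equation}\label{derivative}
\cQ'_N(D)=ADN+(AN+B)D
\end{equation}
is the Fr\'echet derivative of $\cQ$ at $N$ applied to $D$. Inverting $\cQ'_N$ means solving a Sylvester-type equation, and the following method solves several such equations with the same coefficients.

\vspace{3mm}
\noindent\textbf{Newton-Shamanskii algorithm.}
Choose $X_0$ and arbitrary integers $n_0,n_1,\ldots\ge0$. For $k=0,1,\dots$ compute
\begin{align}
X_{k,0}&=X_k-(\cQ'_{X_k})^{-1}\cQ(X_k),\label{nsa}\\
X_{k,s}&=X_{k,s-1}-(\cQ'_{X_k})^{-1}\cQ(X_{k,s-1}),\qquad 1\le s\le n_k,\label{nsb}\\
X_{k+1}&=X_{k,n_k}.\label{nsc}
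\end{align}

\section{Convergence Analysis}

Throughout this section we assume \eqref{standing} and $\rho\ne1$.

\subsection{Preliminaries}

Irreducibility and the drift are used only to prove the first lemma.

\begin{lemma}\label{lem:drift}
There are a number $t>0$ and a vector $y>0$ such that
\begin{equation}\label{key}
(t^2A+tB+C)y<0.
\end{equation}
\end{lemma}

\begin{proof}
If $Px=x$, then irreducibility forces every entry of $x$ to equal the largest one. Hence $I-P$ has rank $n-1$, and its range is $\{x:p^Tx=0\}$. By \eqref{rate} we can therefore solve
\[
(I-P)h=(2A+B)e+(1-\rho)e
\]
for $h$. With $t=1+\varepsilon$ and $y=e+\varepsilon h$ we get
\begin{align*}
(t^2A+tB+C)y&=\bigl(P-I+\varepsilon(2A+B)+\varepsilon^2A\bigr)(e+\varepsilon h)\\
&=-\varepsilon(1-\rho)e+O(\varepsilon^2).
\end{align*}
Take $\varepsilon$ close enough to $0$ and of the same sign as $1-\rho$.
\end{proof}

Fix such $t$ and $y$, and put
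\[
\cF(X)=X+\cQ(X)=AX^2+(B+I)X+C.
\]
Since the coefficients are nonnegative, $0\le X\le Y$ implies $0\le\cF(X)\le\cF(Y)$.

\begin{lemma}\label{lem:S}
The matrices $\cF^k(0)$ increase to the minimal nonnegative solution $S$ of \eqref{qme}, and $Sy\le ty$.
\end{lemma}

\begin{proof}
The sequence increases because $\cF(0)\ge0$. If $X\ge0$ and $Xy\le ty$, then $\cF(X)y\le(t^2A+tB+C)y+ty\le ty$. Thus $\cF^k(0)y\le ty$ for all $k$. As $y>0$, the sequence is bounded, and its limit satisfies $S=\cF(S)$ and $Sy\le ty$. Any nonnegative solution $X$ satisfies $X=\cF^k(X)\ge\cF^k(0)$, so $X\ge S$.
\end{proof}

The same $t$ and $y$ show that the derivatives are invertible.

\begin{lemma}\label{lem:inverse}
If $0\le N\le S$, then $\cR_N=-(\cQ'_N)^{-1}$ exists, and $\cR_N(Z)\ge Z$ for every $Z\ge0$.
\end{lemma}

\begin{proof}
Put $U=tA+AS+B+I\ge0$ and $v=(tI-S)y\ge0$. From $AS^2+BS=-C$ and \eqref{key},
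\[
Uv-v=(tA+AS+B)(tI-S)y=(t^2A+tB+C)y<0 .
\]
So $v>Uv\ge0$, and $\|Z\|=\max_i\,(|Z|y)_i/v_i$ is a norm on $\mathbb{R}^{n\times n}$. Write $-\cQ'_N=\mathrm{id}-\cL$, where $\cL(Z)=AZN+(AN+B+I)Z$. Since $Ny\le Sy\le ty$,
\[
|\cL(Z)|\,y\le A|Z|Ny+(AN+B+I)|Z|y\le U|Z|y\le\|Z\|\,Uv .
\]
Hence the operator norm of $\cL$ is at most $\max_i\,(Uv)_i/v_i<1$, and
\[
\cR_N(Z)=Z+\cL(Z)+\cL^2(Z)+\cdots .
\]
For $Z\ge0$ every term is nonnegative.
\end{proof}

\subsection{Monotone convergence}

\begin{theorem}\label{thm:main}
Assume \eqref{standing} and $\rho\ne1$, and let $X_0$ satisfy
\begin{itemize}
\item[(i)] $\cQ(X_0)\ge0$,
\item[(ii)] $0\le X_0\le S$.
\end{itemize}
Then every step of \eqref{nsa}--\eqref{nsc} is defined, $X_k\le X_{k+1}\le S$ for all $k\ge0$, and $\lim_{k\to\infty}X_k=S$.
\end{theorem}

\begin{proof}
Suppose that $N=X_k$ satisfies (i) and (ii). By Lemma \ref{lem:inverse}, the linear map $\cR_N$ exists and preserves order. Each of the steps \eqref{nsa}, \eqref{nsb} sends a matrix $N+D$ to $N+\Phi(D)$, where by \eqref{expand}
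\begin{equation}\label{phi}
\Phi(D)=D+\cR_N\bigl(\cQ(N+D)\bigr)=\cR_N\bigl(\cQ(N)+AD^2\bigr).
\end{equation}
Thus $X_{k,s}=N+D_{s+1}$ with $D_s=\Phi^s(0)$.

The first expression in \eqref{phi} shows that $\Phi$ fixes $S-N\ge0$. The second shows that $\Phi$ preserves order on nonnegative matrices, and that $\Phi(0)\ge\cQ(N)\ge0$. Therefore
\[
0=D_0\le\cQ(N)\le D_1\le D_2\le\cdots\le S-N,
\]
and adding $N$ gives
\begin{equation}\label{sandwich}
X_k\le\cF(X_k)\le X_{k+1}\le S.
\end{equation}
Also $\cQ'_N(D_{s+1})=-\cQ(N)-AD_s^2$ by \eqref{phi}, so \eqref{expand} yields
\[
\cQ(X_{k,s})=A(D_{s+1}^2-D_s^2)\ge0 .
\]
Hence $X_{k+1}$ again satisfies (i) and (ii). By induction, all steps are defined and \eqref{sandwich} holds for every $k$. Starting from $X_0\ge0$, it gives $\cF^k(0)\le X_k\le S$, and so $X_k\to S$ by Lemma \ref{lem:S}.
\end{proof}

\begin{remark}
Theorem 3.2 of \cite{guo14} has the same conclusion under $\rho<1$, (i), (ii) and the further hypothesis that
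\[
-[N^T\otimes A+I\otimes AN+I\otimes B]
\]
is a nonsingular M-matrix for $N=X_0$. It is therefore contained in Theorem \ref{thm:main}. The further hypothesis in fact holds whenever $0\le N\le S$. The displayed matrix represents $\mathrm{id}-\cL$, and by the proof of Lemma \ref{lem:inverse} the matrix of $\cL$ is nonnegative with spectral radius less than $1$. For $N=S$ this proves the result quoted as Theorem 3.1 in \cite{guo14}.
\end{remark}

\section{Examples}

Timings of the algorithm are reported in \cite{guo14}. The two examples here are exact calculations.

\begin{example}
From $Pe=e$ we have
\[
(t^2A+tB+C)e=(t-1)(tA-C)e .
\]
So \eqref{key} holds with $y=e$ and some $t>1$ exactly when $Ce>Ae$. The correction $\varepsilon h$ in Lemma \ref{lem:drift} is what allows a condition on the mean drift to replace this condition on every row. In the test problem of \cite{guo14}, $A=W$, $B=W-I$ and $C=W+\delta I$, where $0<\delta<1$, $W\ge0$ and $We=\frac13(1-\delta)e$. There one may take $y=e$ and any $t$ with $1<t<(1+2\delta)/(1-\delta)$.
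\end{example}

\begin{example}
If $\rho=1$, the algorithm can meet a singular derivative. Take
\[
A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad B=-I,\qquad
C=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad X_0=0 .
\]
Then \eqref{standing}, (i) and (ii) hold, $\rho=1$, and $X_1=C=S$. By \eqref{derivative}, $\cQ'_{X_1}$ annihilates $\operatorname{diag}(1,0)$. The solution has been reached, but the next step is undefined. So the statement of Theorem \ref{thm:main} does not extend unchanged to $\rho=1$.
\end{example}

\section{Conclusions}

For a QBD with irreducible phase matrix and nonzero drift, we have given a self-contained proof that the Newton-Shamanskii iterates increase to $S$ from any $X_0$ with $0\le X_0\le S$ and $\cQ(X_0)\ge0$. The inequality \eqref{key} makes the steps well defined. The identity \eqref{phi} traps the iterates between the fixed point iterates $\cF^k(0)$ and their limit $S$, for any choice of the inner step counts $n_k$.

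\end{document}
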